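# The Exact Price of Invariant Representations in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When two domains have different label distributions, a representation that aligns them cannot support an accurate classifier on both. Zhao et al. (2019) quantified this. If $\alpha\ge\beta$ are the Jensen–Shannon divergences between the label distributions and between the feature distributions, then the joint error is at least $\frac12(\sqrt\alpha-\sqrt\beta)^2$. We determine the best possible bound. For three or more classes it is $2\alpha H_b^{-1}(1-\beta/\alpha)$, where $H_b$ is the binary entropy, and it is attained for every pair $(\alpha,\beta)$. It is always at least twice the earlier bound, and the ratio is unbounded. For two classes the optimal bound has a different form, which we also determine. Beyond the joint error, we find the exact tradeoff between source error, target error and invariance for every bounded $f$-divergence that separates distributions. Finally, we solve the Jensen–Shannon problem for any number of domains.

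## 1 Introduction

Many domain adaptation methods train a feature map until source and target features are hard to tell apart (Ganin et al., 2016). The information-theoretic lower bound of Zhao et al. (2019, Theorem 4.3) shows that this has a cost: aligned features produce aligned predictions, and aligned predictions cannot match two different label distributions.

Those authors noted that their bound need not be tight. It is weakest when alignment is partial, since it is quadratic in the gap between the label divergence $\alpha$ and the feature divergence $\beta$. This leaves the following question:

> *Given the label shift and the degree of invariance, what exactly is the smallest error that a classifier can have?*

Our main result answers it. For any number of classes and any $\beta\le\alpha$, the source and target errors satisfy
$$
\varepsilon_S+\varepsilon_T\ \ge\ 2\alpha\,H_b^{-1}\!\Big(1-\frac{\beta}{\alpha}\Big),
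$$
and a three-class example gives equality for every $(\alpha,\beta)$. The cost of invariance is therefore linear in $\alpha-\beta$ up to a logarithmic factor. We also obtain the optimal bound for binary labels, the setting of the original theorem.

The earlier proof uses the triangle inequality for the Jensen–Shannon (JS) distance. We instead split the predictions into cells on which each domain is classified either always correctly or always incorrectly. This loses nothing and needs no metric structure. It lets us separate the two errors, treat general bounded $f$-divergences, and handle any number of domains.

## 2 Preliminary

**Notations.** Logarithms are in base 2, and $H$ is the Shannon entropy. We write $H_b$ for the binary entropy and $H_b^{-1}:[0,1]\to[0,\frac12]$ for its inverse. Total variation is $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For $w\in\mathbb R^m$ and $C\subseteq[m]$, the vector $w^C$ agrees with $w$ on $C$ and is zero elsewhere. The all-ones vector is $\mathbf 1$.

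### 2.1 Problem Setup

An *instance* consists of $m\ge2$ domains, feature maps and one hypothesis. Domain $a$ is a distribution $\mathcal D_a$ of a pair $(X,Y)$, with $Y$ in a finite set $\mathcal Y$. Its feature is $Z=g_a(X)$ and its prediction is $\hat Y=h(Z)\in\mathcal Y$. All maps may be randomized, and only $h$ has to be shared. The error on domain $a$ is $\varepsilon_a=\mathcal D_a(\hat Y\ne Y)$. The laws of $Y$ and $Z$ are $\mathcal D_a^Y$ and $\mathcal D_a^Z$. For $m=2$ we call the domains $S$ and $T$.

To construct an instance, it suffices to give the law of $(Y,Z)\in\mathcal Y^2$ in each domain. We then take $X=(Y,Z)$, let $g$ be the second coordinate, and let $h$ be the identity. All our extremal examples have this form. In particular, they have a shared deterministic feature map and a shared deterministic labeling function.

### 2.2 Divergences and the Known Lower Bound

We describe divergences by concave functions, as in DeGroot (1962).

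**Definition 2.1.** An *overlap function* is a continuous concave $\psi:[0,\infty)^m\to[0,\infty)$ such that $\psi(cw)=c\psi(w)$ for $c\ge0$, and $\psi(w)=0$ whenever $w$ has at most one nonzero coordinate. For distributions with densities $p_1,\dots,p_m$, put
$$
D(P_1,\dots,P_m)=\psi(\mathbf 1)-\int\psi(p_1,\dots,p_m).
$$
For $m=2$, we call $\psi$ *regular* if $\psi(1,1)=1$ and $D(P,Q)=0$ implies $P=Q$.

The JS divergence corresponds to $\psi(a,b)=\frac{a+b}2H_b(\frac a{a+b})$. More generally, every bounded $f$-divergence that vanishes only on equal distributions comes from a regular $\psi$. Scale $f$ so that $f(0)+f'(\infty)=1$, and take $\psi(a,b)=af'(\infty)+bf(0)-bf(a/b)$.

Throughout, the label and feature divergences are
$$
\alpha=D(\mathcal D_1^Y,\dots,\mathcal D_m^Y),\qquad \beta=D(\mathcal D_1^Z,\dots,\mathcal D_m^Z).
$$

**Theorem 2.1** (Zhao et al., 2019). For two domains, binary labels and the JS divergence, if $\beta\le\alpha$ then $\varepsilon_S+\varepsilon_T\ge\frac12(\sqrt\alpha-\sqrt\beta)^2$.

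## 3 Related Work

Tachet des Combes et al. (2020) extended Theorem 2.1, with the same right-hand side, to many classes and to conditional adversarial networks. Phung et al. (2021) proved Hellinger analogues for multiple sources. Luo and Ren (2024) studied other kinds of invariance under label shift. Zhao et al. (2022) studied the tradeoff for cross-entropy and squared losses.

In the language of fairness, Zhao and Gordon (2022) gave a triangle-inequality argument that yields
$$
\varepsilon_S+\varepsilon_T\ge d_{\rm TV}(\mathcal D_S^Y,\mathcal D_T^Y)-d_{\rm TV}(\mathcal D_S^Z,\mathcal D_T^Z).\tag{1}
$$
Together with the inequality $D_{\rm JS}\le d_{\rm TV}$ of Lin (1991), this already gives the endpoint $\beta=0$ of our main bound. For many groups and exact invariance, they bound the error by the value of a linear program.

The closest result in information theory is the continuity bound for conditional entropy of Alhejji and Smith (2019), whose quantum version was proved by Berta et al. (2026). Let $A$ be a uniform domain index and $\bar\varepsilon\le1-1/m$ the average error. Applied to $(A,Y)$ and $(A,\hat Y)$, their bound and data processing give
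$$
I(A;Y)-I(A;Z)\le H_b(\bar\varepsilon)+\bar\varepsilon\log(m-1).\tag{2}
$$
This is sharp when the label determines the domain. Our results are sharp at every value of $I(A;Y)$.

Two classical ideas underlie our analysis. The first is the comparison of fully specified pairs of distributions up to total variation, through least favourable pairs (Huber, 1965) and deficiency (Torgersen, 1970). Our extremal features are Huber's clipping applied to an erasure channel. The second is to describe a joint range of information quantities as a convex hull (Witsenhausen and Wyner, 1975; Harremoës and Vajda, 2011). To our knowledge, the optimal tradeoffs below have not been determined before.

## 4 Theoretical Analysis

We first give a family of examples and show that no instance does better. We then treat binary labels and multiple domains. Proofs are in Appendix A.

### 4.1 An Extremal Example

Let $\mathcal Y=\{0,1,2\}$. Class 0 is shared, class 1 occurs only in the source, and class 2 occurs only in the target. For $0\le s\le x\le1$ and $0\le t\le y\le1$, use the following laws.

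| $(Y,Z)$ | $(0,0)$ | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|---|
| source | $1-x$ | $x-s$ | $s$ | $0$ | $0$ |
| target | $1-y$ | $0$ | $0$ | $t$ | $y-t$ |

The errors are $\varepsilon_S=s$ and $\varepsilon_T=t$. For any regular $\psi$,
$$
\alpha=1-\psi(1-x,1-y),\qquad \beta=\alpha-\psi(x-s,t)-\psi(s,y-t).\tag{3}
$$
For the JS divergence, the choice $x=y=\alpha$ and $s=t=\varepsilon/2$ gives $\beta=\alpha\,(1-H_b(\frac{\varepsilon}{2\alpha}))$.

### 4.2 The Optimal Lower Bound

**Definition 4.1.** A *cell system* is a finite family of pairs $(w_i,C_i)$ with $w_i\in[0,\infty)^m$, $C_i\subseteq[m]$ and $\sum_iw_i=\mathbf 1$. Its *profile* is the triple
$$
U=\sum_i\psi(w_i^{C_i}),\qquad V=\sum_i\psi(w_i),\qquad \mathbf e=\sum_i(w_i-w_i^{C_i}).
$$

Here $w_i$ lists the mass of cell $i$ in each domain, and $C_i$ is the set of domains classified correctly on that cell. The next lemma reduces our problem to cell systems.

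**Lemma 4.1.** Let $\psi$ be an overlap function.

(a) Every instance has a cell system with $U\le\psi(\mathbf 1)-\alpha$, $V\ge\psi(\mathbf 1)-\beta$ and $\mathbf e=(\varepsilon_a)_a$.

(b) Every system of $N$ cells has an instance with $N+m$ classes for which these three relations are equalities.

(c) The set of profiles is compact and convex.

For two domains, the optimization over cell systems is solved by the example of Section 4.1.

**Theorem 4.1.** Let $\psi$ be regular, $0<\alpha\le1$ and $s,t\ge0$. Consider all instances with label divergence $\alpha$, $\varepsilon_S\le s$ and $\varepsilon_T\le t$. If $s+t\ge\alpha$, the minimum of $\beta$ is zero. Otherwise it is $\alpha-M$, where
$$
M=\max\big\{\psi(x-s,t)+\psi(s,y-t)\ :\ x\in[s,1],\ y\in[t,1],\ \psi(1-x,1-y)=1-\alpha\big\}.
$$
In both cases the minimum is attained with three classes.

**Remark.** Theorem 4.1 determines the least target error compatible with a given source error and a given degree of invariance.

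Boundedness is necessary for any nontrivial bound of this kind. For an unbounded $f$-divergence and $0<\eta<1$, the divergence between $\mathrm{Ber}(\eta)$ and $\mathrm{Ber}(0)$ is infinite in at least one order. By continuity, every value of $\alpha$ occurs for two Bernoulli laws within total variation $\eta$. Coupling them gives $\beta=0$ with joint error at most $\eta$.

For symmetric divergences, the joint error has a closed form.

**Corollary 4.1.** Let $\psi$ be regular and symmetric, and let $0\le\varepsilon\le\alpha\le1$. Among instances with label divergence $\alpha$ and $\varepsilon_S+\varepsilon_T\le\varepsilon$, the minimum of $\beta$ is $\alpha-\psi(\varepsilon,2\alpha-\varepsilon)$. It is attained with three classes.

The JS case is our main theorem.

**Theorem 4.2.** For the JS divergence and any number of classes, every instance with $\beta\le\alpha$ and $\alpha>0$ satisfies
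$$
\varepsilon_S+\varepsilon_T\ \ge\ \Phi(\alpha,\beta):=2\alpha\,H_b^{-1}\!\Big(1-\frac\beta\alpha\Big).
$$
For every $0<\alpha\le1$ and $0\le\beta\le\alpha$, a three-class instance attains equality. Moreover, for $\beta<\alpha$,
$$
\Phi(\alpha,\beta)\ \ge\ \max\Big\{(\sqrt\alpha-\sqrt\beta)^2,\ \frac{\alpha-\beta}{\log\frac{4\alpha}{\alpha-\beta}}\Big\}.\tag{4}
$$

**Comparison with Theorem 2.1 and with (2).** The first term in (4) is twice the bound of Theorem 2.1. With $\Delta=1-\beta/\alpha$, that bound is at most $\alpha\Delta^2/2$. The second term in (4) thus shows an improvement by a factor of at least $2/(\Delta\log(4/\Delta))$, which tends to infinity as $\Delta\to0$.

Inequality (2) gives $\varepsilon_S+\varepsilon_T\ge2H_b^{-1}(\alpha\Delta)$. Since $H_b^{-1}$ is strictly convex and vanishes at zero, this is strictly smaller than $\Phi$ whenever $\beta<\alpha<1$.

**Remark.** Solving Corollary 4.1 for $\varepsilon$ gives the optimal bound for other divergences when $\beta\le\alpha$. The first row recovers (1).

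| Divergence | $\psi(a,b)$ | Optimal bound on $\varepsilon_S+\varepsilon_T$ |
|---|---|---|
| total variation | $\min(a,b)$ | $\alpha-\beta$ |
| squared Hellinger | $\sqrt{ab}$ | $\alpha-\sqrt{\beta(2\alpha-\beta)}$ |
| triangular (Le Cam) | $2ab/(a+b)$ | $\alpha-\sqrt{\alpha\beta}$ |

### 4.3 Binary Labels

The example of Section 4.1 uses three classes, so Theorem 4.2 can be strengthened when there are only two. The JS divergence between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ is
$$
J(p,q)=H_b\Big(\frac{p+q}2\Big)-\frac{H_b(p)+H_b(q)}2 .
$$

**Theorem 4.3.** Let $0<\alpha\le1$, let $\tau\in(0,1]$ solve $J(0,\tau)=\alpha$, and let $0\le\varepsilon\le\tau$. Among instances with $\mathcal Y=\{0,1\}$, label JS divergence $\alpha$ and $\varepsilon_S+\varepsilon_T\le\varepsilon$, the minimum of $\beta$ is
$$
B_\alpha(\varepsilon)=\begin{cases}J(\varepsilon,\tau),&\tau+\varepsilon\le1,\\[2pt] 1-H_b\big(\frac{1-\tau+\varepsilon}2\big),&\tau+\varepsilon\ge1.\end{cases}
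$$

**Remark.** The function $B_\alpha$ decreases continuously and strictly from $\alpha$ to $0$. Hence $\varepsilon_S+\varepsilon_T\ge B_\alpha^{-1}(\beta)$ is the optimal bound under the hypotheses of Theorem 2.1. Theorems 4.2 and 4.3 together settle every number of classes.

### 4.4 Multiple Domains

For $m$ domains, take $\psi(w)=\frac{\|w\|_1}mH(w/\|w\|_1)$, which gives the $m$-way JS divergence. With $A$ uniform on $[m]$, we have $\alpha=I(A;Y)$ and $\beta=I(A;Z)$. Let $\bar\varepsilon=\frac1m\sum_a\varepsilon_a$, and define
$$
\Lambda(c,\lambda)=\log\max_{j\in[m]}\big(j^{1-c}+(m-j)2^{-\lambda}\big).
$$

**Theorem 4.4.** Let $0\le\alpha\le\log m$ and $\varepsilon\ge0$. Among instances with label divergence $\alpha$ and $\bar\varepsilon\le\varepsilon$, the minimum of $\beta$ is
$$
\sup_{0\le c\le1,\ \lambda\ge0}\big\{c\alpha+(1-c)\log m-\lambda\varepsilon-\Lambda(c,\lambda)\big\}.
$$
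It is attained with at most $5m$ classes.

Two regimes have explicit forms.

**Corollary 4.2.**

(a) Suppose $0<\bar\varepsilon<1$ and $\kappa:=2^{(\log m-\alpha)/(1-\bar\varepsilon)}\le m(1-\bar\varepsilon)$. Then
$$
\alpha-\beta\le H_b(\bar\varepsilon)+\bar\varepsilon\log(m-\kappa).
$$
Equality is attainable whenever $\kappa$ is an integer.

(b) Among instances with label divergence $\alpha$ and $\beta=0$, the minimum of $\bar\varepsilon$ is $E_m(\alpha)$. Here $E_m$ is the piecewise linear function through the points $(\log m-\frac jm\log j,\ 1-\frac jm)$ for $j\in[m]$. In particular, exact invariance forces
$$
\sum_a\varepsilon_a\ge\frac{\alpha}{H_b(1/m)},
$$
and equality is attainable for all $\alpha\le H_b(1/m)$.

**Remark.** Part (a) replaces $m-1$ in (2) by $m-\kappa$. We have $\kappa>1$ unless the label determines the domain.

## 5 Numerical Comparison

The table evaluates the lower bounds on $\varepsilon_S+\varepsilon_T$ at JS divergence $\alpha=0.1$. To express (1) in terms of $(\alpha,\beta)$, we use the sharp conversions $D_{\rm JS}\le d_{\rm TV}\le1-2H_b^{-1}(1-D_{\rm JS})$, which are Lin's and Fano's inequalities.

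| Bound | $\beta=0$ | $\beta=0.01$ | $\beta=0.05$ | $\beta=0.09$ |
|---|---|---|---|---|
| Theorem 2.1 | 0.050 | 0.023 | 0.0043 | 0.00013 |
| from (1) | 0.100 | 0 | 0 | 0 |
| from (2) | 0.026 | 0.023 | 0.011 | 0.0017 |
| Theorem 4.2 | 0.100 | 0.063 | 0.022 | 0.0026 |

## 6 Conclusion and Future Work

We have determined the least classification error compatible with given label and feature divergences. The bounds are optimal as functions of these divergences, although a particular pair of domains or a restricted class of feature maps may force a larger error. Two cases remain open: the exact tradeoff for many domains with a small fixed number of classes, and the analogous problem for general losses.

## References

- M. A. Alhejji and G. Smith. A tight uniform continuity bound for equivocation. arXiv:1909.00787, 2019.
- M. Berta, P. Costa Rico, G. Kossmann, L. Lami and J. A. Zeiss. Sharp continuity of quantum conditional entropy. arXiv:2607.24687, 2026.
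- M. H. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.*, 1962.
- Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.
- P. Harremoës and I. Vajda. On pairs of $f$-divergences and their joint range. *IEEE Trans. Inf. Theory*, 2011.
- P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
- J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inf. Theory*, 1991.
- Y.-W. Luo and C.-X. Ren. When invariant representation learning meets label shift: Insufficiency and theoretical insights. arXiv:2406.16608, 2024.
- T. Phung et al. On learning domain-invariant representations for transfer learning with multiple sources. *NeurIPS*, 2021.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- R. Tachet des Combes, H. Zhao, Y.-X. Wang and G. J. Gordon. Domain adaptation with conditional distribution matching and generalized label shift. *NeurIPS*, 2020.
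- E. N. Torgersen. Comparison of experiments when the parameter space is finite. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 1970.
- H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.
- H. Zhao, C. Dan, B. Aragam, T. S. Jaakkola, G. J. Gordon and P. Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. *JMLR*, 2022.
- H. Zhao and G. J. Gordon. Inherent tradeoffs in learning fair representations. *JMLR*, 2022.
- H. Zhao, R. Tachet des Combes, K. Zhang and G. J. Gordon. On learning invariant representation for domain adaptation. arXiv:1901.09453, 2019.

## Appendix A: Missing Proofs

The standard facts used here are collected in Appendix B.

### Proof of Lemma 4.1

(a) For $y\in\mathcal Y$, let $w_y(a)=\mathcal D_a(\hat Y=y)$ and $r_y(a)=\mathcal D_a(Y=y\mid\hat Y=y)$. Set $r_y(a)=0$ if $w_y(a)=0$. For $C\subseteq[m]$, put
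$$
\theta_{y,C}=\prod_{a\in C}r_y(a)\prod_{a\notin C}(1-r_y(a)).
$$
Then $\sum_C\theta_{y,C}=1$ and $\sum_{C\ni a}\theta_{y,C}=r_y(a)$. The pairs $(\theta_{y,C}w_y,C)$ therefore form a cell system, and
$$
\mathbf e_a=\sum_yw_y(a)(1-r_y(a))=\varepsilon_a.
$$
By homogeneity and data processing from $Z$ to $\hat Y$,
$$
V=\sum_y\psi(w_y)\ge\psi(\mathbf 1)-\beta.
$$
The $a$-th coordinate of $\sum_C\theta_{y,C}w_y^C$ is $\mathcal D_a(Y=\hat Y=y)\le\mathcal D_a(Y=y)$. Superadditivity and monotonicity of $\psi$ give
$$
U\le\sum_y\psi\Big(\sum_C\theta_{y,C}w_y^C\Big)\le\sum_y\psi\big((\mathcal D_a(Y=y))_a\big)=\psi(\mathbf 1)-\alpha.
$$

(b) Use the classes $1,\dots,N,*_1,\dots,*_m$. In domain $a$, let $Z=i$ with probability $w_i(a)$. Given $Z=i$, let $Y=i$ if $a\in C_i$, and $Y=*_a$ otherwise. The error vector is $\mathbf e$, and $\beta=\psi(\mathbf 1)-V$. Class $i$ has mass vector $w_i^{C_i}$. Class $*_a$ occurs in at most one domain, so $\psi$ vanishes on its mass vector. Hence $\alpha=\psi(\mathbf 1)-U$.

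(c) The points $(w,\psi(w^C),\psi(w),w-w^C)$ with $w\ge0$, $\|w\|_1=m$ and $C\subseteq[m]$ form a compact set. Its convex hull is compact. By homogeneity, the profiles are exactly the section of this hull at $w=\mathbf 1$, with cell $i$ receiving weight $\|w_i\|_1/m$. ∎

### Proof of Theorem 4.1

If $s+t\ge\alpha$, decrease $s$ and $t$ until $s+t=\alpha$, and take $x=y=\alpha$ in Section 4.1. Then (3) gives $\beta=\alpha-t-s=0$.

Now let $s+t<\alpha$. The set defining $M$ is compact and contains $(\alpha,\alpha)$. By (3), a maximizer gives a three-class instance with $\beta=\alpha-M$.

For the lower bound, define for $s',t'\ge0$
$$
W(s',t')=\max\{V:\ (U,V,\mathbf e)\text{ is a profile},\ U\le1-\alpha,\ \mathbf e\le(s',t')\}.
$$
The system with cells $((1,0),\{S\})$ and $((0,1),\{T\})$ is always feasible. By Lemma 4.1(c), the maximum exists and $W$ is concave. It is nondecreasing in each argument, and $W\le1$ by superadditivity. By Lemma 4.1(a), it suffices to prove
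$$
W(s,t)\le1-\alpha+M.
$$

*Step 1: $W(s,t)<1$.* Otherwise Lemma 4.1(b) gives an instance with feature divergence zero, label divergence at least $\alpha$, and errors at most $(s,t)$. By regularity its two feature laws agree, so its two prediction laws agree. Lemma B.1 and the triangle inequality give $\alpha\le d_{\rm TV}(\mathcal D_S^Y,\mathcal D_T^Y)\le s+t$, a contradiction.

*Step 2: every maximizer has $\mathbf e=(s,t)$ and $U=1-\alpha$.* The single cell $((1,1),\{T\})$ has profile $(0,1,(1,0))$. Suppose a maximizer has $\mathbf e_S<s$. Mixing in a small amount of this profile preserves all constraints, and it increases $V$ by Step 1. This is impossible. The cell $((1,1),\{S\})$ rules out $\mathbf e_T<t$ in the same way. The cell $((1,1),\{S,T\})$, with profile $(1,1,(0,0))$, rules out $U<1-\alpha$.

*Step 3: merging cells.* Take a maximizing system. Replacing $C_i=\emptyset$ by $\{S\}$ leaves $U$ and $V$ unchanged and does not increase $\mathbf e$. So we may assume that no $C_i$ is empty.

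Write $(1-x,1-y)$ for the total mass of the cells with $C_i=\{S,T\}$. Since $\mathbf e=(s,t)$, the cells with $C_i=\{S\}$ have total mass $(x-s,t)$, and those with $C_i=\{T\}$ have total mass $(s,y-t)$. In particular, $x\in[s,1]$ and $y\in[t,1]$.

Only cells of the first kind contribute to $U$, and they contribute the same amount to $V$. Superadditivity gives
$$
1-\alpha=U\le\psi(1-x,1-y),\qquad V\le1-\alpha+\psi(x-s,t)+\psi(s,y-t).
$$
Increase $x$ until $\psi(1-x,1-y)=1-\alpha$, which is possible because $\psi(0,1-y)=0$. This does not decrease the bound on $V$. Hence $V\le1-\alpha+M$. ∎

### Proof of Corollary 4.1

The example with $x=y=\alpha$ and $s=t=\varepsilon/2$ attains the stated value by (3). For $\varepsilon=\alpha$ this value is zero, so assume $\varepsilon<\alpha$.

Given an instance, choose $s\ge\varepsilon_S$ and $t\ge\varepsilon_T$ with $s+t=\varepsilon$. Symmetry and superadditivity give
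$$
2\psi(a,b)=\psi(a,b)+\psi(b,a)\le\psi(a+b,a+b)=a+b.
$$
The constraint $\psi(1-x,1-y)=1-\alpha$ thus forces $x+y\le2\alpha$. Therefore
$$
\psi(x-s,t)+\psi(s,y-t)=\psi(t,x-s)+\psi(s,y-t)\le\psi(\varepsilon,x+y-\varepsilon)\le\psi(\varepsilon,2\alpha-\varepsilon).
$$
Theorem 4.1 completes the proof. ∎

### Proof of Theorem 4.2

Let $\varepsilon=\varepsilon_S+\varepsilon_T$. Since $\Phi\le\alpha$, we may assume $\varepsilon\le\alpha$. For the JS divergence, $\psi(\varepsilon,2\alpha-\varepsilon)=\alpha H_b(\frac\varepsilon{2\alpha})$. Corollary 4.1 gives $1-\beta/\alpha\le H_b(\frac\varepsilon{2\alpha})$, which is the claimed bound. Equality holds in Section 4.1 with $x=y=\alpha$ and $s=t=\Phi(\alpha,\beta)/2$.

To prove (4), put $\Delta=1-\beta/\alpha$, $\xi=H_b^{-1}(\Delta)$ and $z=1-\sqrt{\beta/\alpha}$. Since $(2-z)^2-(2-z^2)=2(1-z)^2\ge0$, Lemma B.2 gives
$$
H_b(z^2/2)\le z\sqrt{2-z^2}\le z(2-z)=\Delta.
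$$
Hence $2\alpha\xi\ge\alpha z^2=(\sqrt\alpha-\sqrt\beta)^2$.

Lemma B.2 also gives $\xi\ge\Delta^2/4$, and then
$$
\Delta\le\xi\log(e/\xi)\le\xi\log(4e/\Delta^2)\le2\xi\log(4/\Delta).
$$
Hence $2\alpha\xi\ge\alpha\Delta/\log(4/\Delta)$. ∎

### Proof of Theorem 4.3

We regard $J(p,q)$ as a function of the interval $[p,q]$. Put $\omega(x)=-H_b''(x)=1/(x(1-x)\ln2)$. For $0<p<q<1$ and $\mu=(p+q)/2$, let
$$
L=\int_p^\mu\omega,\qquad R=\int_\mu^q\omega,\qquad \rho(p,q)=L/R.
$$
Then $\partial_pJ=-L/2$ and $\partial_qJ=R/2$. We use three facts, the first two of which extend to the boundary by continuity.

**(F1)** $J$ strictly increases when the interval is enlarged. This follows from the signs of the derivatives.

**(F2)** If $\mu\le\frac12$, then $\rho\ge1$, because $\omega(\mu-z)\ge\omega(\mu+z)$ for $0\le z<\mu$. Also $J(p,q)=J(1-q,1-p)$. So, among intervals of a fixed length, $J$ is nondecreasing in $|\mu-\frac12|$.

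**(F3)** If $\mu\le\frac12$, then $\partial_p\rho\le0$.

To prove (F3), define for $\theta\in[0,1]$
$$
N_\theta(x)=\frac{\omega(x)}{\omega(x+\theta(q-x))}=(1-\theta)^2+\theta(1-\theta)\Big(\frac qx+\frac{1-q}{1-x}\Big)+\theta^2\,\frac{q(1-q)}{x(1-x)}.
$$
This is nonincreasing for $0<x\le\min(q,\frac12)$. That is clear for the last term. For the middle term, it follows from $(\frac x{1-x})^2\le\frac x{1-x}\le\frac q{1-q}$. Thus $N_\theta(p)\ge N_\theta(\mu)$.

A change of variables gives
$$
L+R=(q-p)\,\omega(p)\int_0^1\frac{d\theta}{N_\theta(p)},\qquad R=\frac{q-p}2\,\omega(\mu)\int_0^1\frac{d\theta}{N_\theta(\mu)}.
$$
Since $\partial_pL=\omega(\mu)/2-\omega(p)$ and $\partial_pR=-\omega(\mu)/2$, we obtain
$$
R^2\,\partial_p\rho=\tfrac12\omega(\mu)(L+R)-\omega(p)R=\frac{q-p}2\,\omega(p)\omega(\mu)\int_0^1\Big(\frac1{N_\theta(p)}-\frac1{N_\theta(\mu)}\Big)d\theta\le0.
$$

*Step 1: fixed label distributions.* Let $p,q$ be the probabilities of $Y=1$ in the two domains, and let $p',q'$ be those of $\hat Y=1$. After exchanging domains or labels, we may assume $p<q$ and $p+q\le1$. By (F2), $\alpha=J(p,q)\le J(0,q-p)$, so $q-p\ge\tau$. Thus $\ell:=q-p-\varepsilon\ge0$.

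Since $|p-p'|+|q-q'|\le\varepsilon$, we have $\min(q,q')-\max(p,p')\ge\ell$. So $[p',q']$ contains a subinterval of $[p,q]$ of length $\ell$. The midpoints of such subintervals range over $[\mu-\varepsilon/2,\mu+\varepsilon/2]$. By data processing, (F1) and (F2),
$$
\beta\ge J(p',q')\ge G(p,q):=\begin{cases}J(p+\varepsilon,q),&p+q+\varepsilon\le1,\\[2pt] 1-H_b\big(\frac{1-(q-p-\varepsilon)}2\big),&p+q+\varepsilon\ge1.\end{cases}
$$
The two expressions agree on their common boundary, and $G(0,\tau)=B_\alpha(\varepsilon)$.

*Step 2: moving the label distributions.* We show that $G(p,q)\ge G(0,\tau)$. If $p=0$, then $q=\tau$. If $\varepsilon=\tau$, then $G(0,\tau)=0$. So assume $p>0$ and $\varepsilon<\tau$.

For $r\in[0,p]$, (F1) gives a unique $Q(r)\in(r,q]$ with $J(r,Q(r))=\alpha$. The function $Q$ is continuous, with $Q(0)=\tau$ and $Q(p)=q$. We have $r+Q(r)\le1$, so the implicit function theorem and (F2) give
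$$
Q'(r)=\rho(r,Q(r))\ge1\qquad(0<r<p).
$$
Hence $Q(r)-r$ is nondecreasing and exceeds $\varepsilon$. Also, $r+Q(r)+\varepsilon\le1$ holds on an initial segment of $[0,p]$, possibly empty. In the interior of that segment, (F3) gives
$$
\frac d{dr}J(r+\varepsilon,Q(r))=\partial_qJ(r+\varepsilon,Q(r))\,\big[\rho(r,Q(r))-\rho(r+\varepsilon,Q(r))\big]\ge0.
$$
On the remaining segment, $G(r,Q(r))$ is an increasing function of $Q(r)-r$. So the continuous function $r\mapsto G(r,Q(r))$ is nondecreasing on $[0,p]$, as required.

*Step 3: attainment.* Take $(p,q)=(0,\tau)$. If $\tau+\varepsilon\le1$, take $(p',q')=(\varepsilon,\tau)$. Otherwise take $(p',q')=(\frac{1-\tau+\varepsilon}2,\frac{1+\tau-\varepsilon}2)$. In both cases $|p-p'|+|q-q'|=\varepsilon$. Let $Z$ have laws $\mathrm{Ber}(p')$ and $\mathrm{Ber}(q')$, maximally coupled with $Y$ in each domain. The joint error is $\varepsilon$, and $\beta=B_\alpha(\varepsilon)$. ∎

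### Proof of Theorem 4.4

For a distribution $\pi$ on $[m]$ and $C\subseteq[m]$, define
$$
\Gamma(\pi,C)=\big(\pi(C)H(\pi|C),\ H(\pi),\ 1-\pi(C)\big).
$$
Here $H(\pi|C)$ is the entropy of $\pi$ conditioned on $C$, taken to be zero if $\pi(C)=0$. Let $K\subset\mathbb R^3$ be the convex hull of these points. It is compact.

*Step 1: $K$ is the set of triples $(U,V,\|\mathbf e\|_1/m)$ of cell systems.* A nonzero cell $(w,C)$ contributes $\frac{\|w\|_1}m\Gamma(w/\|w\|_1,C)$, and these weights sum to one. So every such triple lies in $K$.

Conversely, Carathéodory's theorem writes each point of $K$ as a convex combination $\sum_{i=1}^4\theta_i\Gamma(\pi_i,C_i)$. Take the cells $(\theta_i\,\sigma\pi_i,\sigma C_i)$, where $\sigma$ runs over the $m$ cyclic shifts of $[m]$. Since $\sum_\sigma\sigma\pi_i=\mathbf 1$, these $4m$ cells form a system with the required triple. Lemma 4.1(b) realizes it with $5m$ classes.

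Put $u_0=\log m-\alpha$ and
$$
v^*=\max\{v:(u,v,\eta)\in K,\ u\le u_0,\ \eta\le\varepsilon\}.
$$
The point $(0,0,0)\in K$ is feasible. By Lemma 4.1(a), every admissible instance has $\beta\ge\log m-v^*$. Mixing a maximizer with $(\log m,\log m,0)\in K$ makes $u=u_0$ without decreasing $v$ or increasing $\eta$. The minimum of $\beta$ is therefore exactly $\log m-v^*$.

*Step 2: supporting hyperplanes.* We claim that, for $0\le c\le1$ and $\lambda\ge0$,
$$
\max_K\,(v-cu-\lambda\eta)=\Lambda(c,\lambda).\tag{5}
$$
It suffices to consider the points $\Gamma(\pi,C)$. Replacing an empty $C$ by a singleton does not decrease the objective, so let $|C|=j\ge1$. The chain rule and Lemma B.3 give
$$
\begin{aligned}
v-cu-\lambda\eta&=H_b(\eta)+(1-\eta)(1-c)H(\pi|C)+\eta\big(H(\pi|[m]\setminus C)-\lambda\big)\\
&\le H_b(\eta)+(1-\eta)\log j^{1-c}+\eta\log\big((m-j)2^{-\lambda}\big)\\
&\le\log\big(j^{1-c}+(m-j)2^{-\lambda}\big).
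\end{aligned}
$$
When $j=m$, we have $\eta=0$ and the terms multiplied by $\eta$ are absent. Equality holds when $\pi$ is uniform on $C$ and on its complement, with $\eta$ chosen as in Lemma B.3. This proves (5).

At $c=1$, the maximum is attained with $j=1$, where $u=0$. Since $u\ge0$ on $K$, the left side of (5) equals $\Lambda(1,\lambda)$ for all $c\ge1$.

*Step 3: duality.* By Lemma B.4,
$$
v^*=\max_K\inf_{c,\lambda\ge0}\big[v-c(u-u_0)-\lambda(\eta-\varepsilon)\big]=\inf_{c,\lambda\ge0}\Big[cu_0+\lambda\varepsilon+\max_K(v-cu-\lambda\eta)\Big].
$$
As $u_0\ge0$, Step 2 allows us to restrict to $c\le1$. Substituting (5) into $\log m-v^*$ gives the stated formula. ∎

### Proof of Corollary 4.2

(a) Write $\varepsilon=\bar\varepsilon$ and $u_0=\log m-\alpha=(1-\varepsilon)\log\kappa$. Choose
$$
1-c=\frac{\varepsilon\kappa}{(1-\varepsilon)(m-\kappa)},\qquad 2^{-\lambda}=(1-c)\kappa^{-c}.
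$$
Since $1\le\kappa\le m(1-\varepsilon)$, we have $0\le c<1$ and $\lambda\ge0$.

The function $x\mapsto x^{1-c}+(m-x)2^{-\lambda}$ is concave, and its derivative vanishes at $\kappa$. Hence $\Lambda(c,\lambda)\le\log(a+b)$, where $a=\kappa^{1-c}$ and $b=(m-\kappa)2^{-\lambda}$. Our choice gives $b/(a+b)=\varepsilon$. By the equality case of Lemma B.3,
$$
\Lambda(c,\lambda)\le H_b(\varepsilon)+(1-c)u_0+\varepsilon\log(m-\kappa)-\lambda\varepsilon.
$$
Theorem 4.4 now gives $\beta\ge\alpha-H_b(\varepsilon)-\varepsilon\log(m-\kappa)$.

For integer $\kappa$, take $|C|=\kappa$. Let $\pi$ spread mass $1-\varepsilon$ uniformly on $C$ and mass $\varepsilon$ uniformly on its complement. The instance realizing $\Gamma(\pi,C)$ gives equality.

(b) Let $F(u)=E_m(\log m-u)$. This is the piecewise linear function through the points $P_j=(\frac jm\log j,\,1-\frac jm)$ for $j\in[m]$. It is decreasing and convex, because the increments of $j\log j$ are positive and increasing.

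If $\beta=0$, the system from Lemma 4.1(a) has $V=\log m$, so every nonzero cell has uniform $\pi$. Thus $(U,\bar\varepsilon)$ is a convex combination of $P_1,\dots,P_m$ and $(0,1)$. All these points lie on or above the graph of $F$. Therefore
$$
\bar\varepsilon\ge F(U)\ge F(\log m-\alpha)=E_m(\alpha).
$$
Equality is attained by mixing two points $\Gamma(\pi,C)$ with $\pi$ uniform and consecutive values of $|C|$.

Finally, $E_m$ is convex, and its first linear piece joins $(0,0)$ to $(H_b(1/m),1/m)$. This gives the last assertion. ∎

## Appendix B: Technical Tools

**Lemma B.1.** An overlap function is superadditive and nondecreasing in each coordinate. Its divergence is nonnegative and does not increase when one Markov kernel is applied to all the distributions. If $m=2$ and $\psi(1,1)=1$, then $D\le d_{\rm TV}$. In every instance, $d_{\rm TV}(\mathcal D_a^Y,\mathcal D_a^{\hat Y})\le\varepsilon_a$.

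*Proof.* Concavity and homogeneity give $\psi(w+w')\ge\psi(w)+\psi(w')$, and $\psi\ge0$ then gives monotonicity.

Take densities with respect to the uniform mixture of the distributions. The density vector after the kernel is a conditional expectation of the density vector before it, so Jensen's inequality gives data processing. A constant kernel gives $D\ge0$.

If $\psi(1,1)=1$, monotonicity gives $\psi(a,b)\ge\min(a,b)$, and hence $D\le d_{\rm TV}$. The last claim is the coupling inequality. ∎

**Lemma B.2.** For $0<x<1$, we have $H_b(x)\le2\sqrt{x(1-x)}$ and $H_b(x)\le x\log(e/x)$.

The first inequality is proved in Lin (1991). The second follows from $-(1-x)\ln(1-x)\le x$.

**Lemma B.3** (Gibbs' inequality). For $a,b>0$ and $\eta\in[0,1]$,
$$
H_b(\eta)+(1-\eta)\log a+\eta\log b\le\log(a+b),
$$
with equality at $\eta=b/(a+b)$.

**Lemma B.4** (Minimax theorem; Sion, 1958). Let $K$ and $\Theta$ be nonempty convex subsets of Euclidean spaces, with $K$ compact. If $F:K\times\Theta\to\mathbb R$ is affine in each argument, then $\max_K\inf_\Theta F=\inf_\Theta\max_KF$.
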